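# A complexity trichotomy for the generation of strong patterns in logical analysis of data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hammer, Kogan, Simeone and Szedmák proved that generating the strong spanned patterns of a binary data set is at least as hard as monotone dualization, and asked whether the two problems are equivalent. For unrestricted data, the work of Babin and Kuznetsov shows that generation is NP-hard. In this paper we classify the problem for every hereditary class of sets of positive observations, the negative observations being arbitrary. Exactly three cases occur: the problem is polynomial, or it is dualization-hard and solvable in incremental quasi-polynomial time, or it is NP-hard. Two explicit sequences of block-diagonal matrices separate the cases, and excluding a member of a third sequence makes the middle case polynomially equivalent to dualization. The classification rests on an algorithm for arbitrary data with total time $(m+1)^{O(k)}N^{o(\log N)}$, where $m$ is the number of positive observations, $N$ measures the input and the output, and $k\ge2$ bounds the number of independent copies of a certain $2\times3$ matrix in the positive data. Under the Exponential Time Hypothesis, the exponent $O(k)$ is optimal up to a constant factor. We also prove a dichotomy for hereditary restrictions on the negative observations.

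*Keywords:* Strong patterns; Dualization; Forbidden submatrices; Enumeration; Boolean functions

## 1. Introduction

A basic task of data analysis is to find rules which distinguish a set $T$ of positive binary observations from a set $F$ of negative ones. In the logical analysis of data (LAD) [4] these rules are *patterns*, i.e., conjunctions satisfied by some positive observation and by no negative one. Hammer, Kogan, Simeone and Szedmák [10] singled out the *strong* patterns, which cover inclusion-wise maximal sets of positive observations. Each such set has one most specific description, called a *strong spanned* pattern.

It is shown in [10, Theorem 5.5 and Corollary 5.6] that the dualization of a monotone Boolean function reduces to the generation of all strong spanned patterns, and it is asked there whether the two problems are equivalent. Dualization can be done in quasi-polynomial total time [7]. Kobayashi, Kurita and Wasa [12] have recently shown that it cannot be done in polynomial total time if the Exponential Time Hypothesis (ETH) holds.

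The closest later work on the generation problem is that of Babin and Kuznetsov [2], who proved that generating the *minimal hypotheses* of formal concept analysis is NP-hard. Strong spanned patterns are the minimal hypotheses obtained when literals serve as attributes, and the reduction of [2] adapts to this setting. A similar hardness result for monotone formulas of depth three is due to Gurvich and Khachiyan [9]. We therefore regard the intractability of the unrestricted problem as known. On the positive side, data without large identity submatrices have polynomially many closed sets (see [1]), and Elbassioni [5] proved that dualization remains quasi-polynomial in distributive lattices.

These results do not say which data make pattern generation harder than dualization. Our goal is to locate this boundary for all hereditary restrictions on $T$, and for all hereditary restrictions on $F$. The answer involves four matrices:

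$$
I=\begin{pmatrix}1\end{pmatrix},\qquad
D=\begin{pmatrix}1&1\end{pmatrix},\qquad
L=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
V=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}. \tag{1}
$$

For each of these matrices $B$, let $\nu_B$ be the largest number of copies of $B$ which form a block-diagonal submatrix of the data, up to complementation of columns. Table 1 summarizes the classification.

**Table 1.** Generation of strong spanned patterns when one of $T$, $F$ ranges over a hereditary class and the other is arbitrary

| Restricted set | Property of the class | Complexity |
|---|---|---|
| $T$ | $\nu_I$ bounded | Polynomial |
| $T$ | $\nu_I$ unbounded, $\nu_V$ bounded | Dualization-hard and incremental quasi-polynomial; equivalent to dualization if $\nu_L$ is bounded |
| $T$ | $\nu_V$ unbounded | NP-hard |
| $F$ | $\nu_D$ bounded | Polynomial |
| $F$ | $\nu_D$ unbounded | NP-hard |

The main new point is that, among hereditary classes of positive data, many independent copies of $V$ are the *only* obstruction to quasi-polynomial generation.

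Section 2 fixes the terminology. In Section 3 we prove a decomposition theorem, which describes all subcubes spanned by positive observations by polynomially many laminar families whenever $\nu_V$ is bounded. Section 4 develops the generation algorithms. Section 5 gives the lower bounds, including the optimality under ETH of the dependence on $\nu_V$. The classification is assembled in Section 6.

## 2. Notation and terminology

A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint non-empty subsets of $\{0,1\}^n$. We put $m=|T|$. A *term* $P$ is a conjunction of a set $\mathrm{Lit}(P)$ of literals, no two of them complementary. It *covers* the points at which it equals 1, and its *coverage* $\mathrm{Cov}(P)$ is the set of points of $T$ which it covers. A *pattern* is a term which has non-empty coverage and covers no point of $F$. For a non-empty set $S$ of points, $[S]$ is the conjunction of all literals which are true throughout $S$.

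A pattern $P$ is *prime* if none of its literals can be removed without covering a point of $F$. It is *strong* if no pattern has a coverage properly containing $\mathrm{Cov}(P)$. It is *spanned* if $P=[\mathrm{Cov}(P)]$ (cf. [10, Theorem 4.5]).

For a point $\beta$, let $R(\beta)$ be the set of the $n$ literals which are false at $\beta$. For sets of points $S$ and $X$, put

$$
R(S)=\bigcup_{\beta\in S}R(\beta),\qquad R_X(\beta)=R(\beta)\setminus R(X),\qquad R_X(S)=R(S)\setminus R(X).
$$

The literals of $[S]$ are those outside $R(S)$. Hence $[S]$ covers a point $\gamma$ if and only if $R(\gamma)\subseteq R(S)$, i.e., if and only if in each coordinate $\gamma$ agrees with some point of $S$.

We call $S\subseteq T$ *feasible* if $R(\gamma)\not\subseteq R(S)$ for all $\gamma\in F$. A non-empty set $S$ is feasible exactly when $[S]$ is a pattern, and the coverage of every pattern is feasible. Thus the maximal feasible sets are the coverages of the strong patterns, and $S\mapsto[S]$ maps them bijectively onto the strong spanned patterns (cf. [10, Corollary 5.3]).

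We identify a set $A$ of Boolean vectors with the matrix having these vectors as rows. We say that $A$ *contains* a matrix if that matrix can be obtained from $A$ by deleting rows and columns, permuting rows and columns, and complementing columns. For $B\in\{I,D,L,V\}$, let $hB$ be the block-diagonal matrix with $h$ blocks equal to $B$ and zeros elsewhere. Let $\nu_B(A)$ be the largest $h\ge0$ such that $A$ contains $hB$. Since $L$ is a submatrix of $V$, and $I$ is a submatrix of $L$,

$$\nu_V(A)\le\nu_L(A)\le\nu_I(A).$$

A class $\mathcal C$ of sets of Boolean vectors is *hereditary* if every set whose matrix is contained in a member of $\mathcal C$ also belongs to $\mathcal C$. We write $\nu_B(\mathcal C)=\sup_{A\in\mathcal C}\nu_B(A)$. For a hereditary class, $\nu_B(\mathcal C)=\infty$ means that $hB\in\mathcal C$ for every $h\ge1$.

The *incidence matrix* of a list of points and a list of distinct literals has the entry 1 in row $\beta$ and column $u$ exactly when $u\in R(\beta)$.

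**Lemma 2.1.** *Let $B\in\{I,D,L,V\}$, $k\ge2$, and $\nu_B(A)\le k$. If some points of $A$ and some literals have the incidence matrix $hB$, then $h\le k$.*

**Proof.** We may assume that $h\ge3$. Any two columns of $hB$ then vanish on a common row, so no two of the literals are complementary. They therefore belong to distinct variables. The column of $\bar x_j$ is a restriction of the $j$th column of $A$, and the column of $x_j$ is its complement. Hence $A$ contains $hB$. □

When patterns of some type are to be generated, $N$ denotes the sum of $n+|T|+|F|$ and the number of these patterns. A bound on the total time is *incremental* if, for every $t$, it also bounds the time needed to produce the first $t$ patterns when $N$ is replaced by $n+|T|+|F|+t$. A generation problem is called *NP-hard* if it is NP-hard to decide whether a given list of its solutions is incomplete. This excludes polynomial total time unless $\mathrm P=\mathrm{NP}$.

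*Dualization* is the problem of generating the maximal subsets of a finite set which contain no member of a given family. A generation problem *reduces* to another one if each of its instances can be transformed in polynomial time into a list of instances of the other problem, none of which has more solutions than the original instance, and from whose solutions the required output can be assembled in polynomial total time. Problems which reduce to each other are *polynomially equivalent*.

An *ideal* of a poset is a downward closed subset. We shall use the following extension of the Fredman–Khachiyan theorem [7].

**Theorem 2.2** (Elbassioni [5]). *Let $\mathcal A,\mathcal B$ be families of ideals of a given poset $\Pi$, such that no member of $\mathcal A$ is contained in a member of $\mathcal B$, and let $q=|\mathcal A|+|\mathcal B|+2$. In time $\mathrm{poly}(|\Pi|)\,q^{o(\log q)}$ one can find an ideal which contains no member of $\mathcal A$ and is contained in no member of $\mathcal B$, or establish that there is none.*

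Finally, by the sparsification lemma [11], ETH is equivalent to the existence of an $\varepsilon>0$ such that the satisfiability of 3-CNFs with $s$ variables and $r$ clauses cannot be decided in time $O(2^{\varepsilon(s+r)})$.

## 3. Laminar decomposition of the positive observations

Two sets *cross* if they intersect and neither contains the other. A family is *laminar* if no two of its members cross. In this section we show that if $\nu_V(T)$ is small, then every set $R(S)$ is generated by a few points together with a part of one of a few laminar families.

The strategy of covering all solutions by polynomially many simply structured sets is familiar from the "amiable families" used for graphs without many anticomplete three-vertex paths [13,8].

### 3.1. Two combinatorial lemmas

The first lemma is known. Bounds of this type are due to Farber [6] for $k=1$ and to Balas and Yu [3] in general. We include the standard argument for the form which we need.

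**Lemma 3.1.** *A graph with at most $v$ vertices, $v\ge1$, and no induced matching of $k+1$ edges has at most $v^{2k}$ maximal independent sets.*

**Proof.** We use induction on $k$; the case $k=0$ is trivial. Order the vertices as $w_1,w_2,\dots$, and let $G_i$ be the subgraph induced by the first $i$ of them. The map $U\mapsto U\setminus\{w_i\}$ is injective on the maximal independent sets $U$ of $G_i$.

Suppose that $U\setminus\{w_i\}$ is not maximal in $G_{i-1}$, so that some $w_j$ with $j<i$ can be added to it. Then $w_i\in U$ and $w_iw_j$ is an edge. Moreover, $U\setminus\{w_i\}$ is a maximal independent set of the graph obtained from $G_i$ by deleting $w_i$, $w_j$ and their neighbours. That graph has no induced matching of $k$ edges.

Thus passing from $G_{i-1}$ to $G_i$ increases the number of maximal independent sets by at most $(i-1)v^{2k-2}$. The total is at most $1+\binom v2v^{2k-2}\le v^{2k}$. □

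The maximal independent sets of a graph can be listed in polynomial time per set [14].

**Lemma 3.2.** *Let $\mathcal E$ be a family of subsets of a finite set $Y$, each having at least two elements. Then there are $h\ge0$, pairwise disjoint two-element sets $Q_1,\dots,Q_h\subseteq Y$, and members $E_1,\dots,E_h$ of $\mathcal E$, such that $X=Q_1\cup\dots\cup Q_h$ meets every member of $\mathcal E$, and $E_i\cap X=Q_i$ for all $i$.*

**Proof.** We use induction on $|\mathcal E|$, taking $h=0$ if $\mathcal E$ is empty. Otherwise, let $Y'\subseteq Y$ be a minimal set having at least two elements in every member of $\mathcal E$. By minimality, some $E_1\in\mathcal E$ has exactly two elements in $Y'$. Put $Q_1=E_1\cap Y'$.

Apply the induction hypothesis to the family

$$\{E\cap Y' : E\in\mathcal E,\ E\cap Q_1=\emptyset\}$$

on the set $Y'\setminus Q_1$. This gives pairs $Q_2,\dots,Q_h$ and corresponding members $E_2,\dots,E_h$ of $\mathcal E$, all disjoint from $Q_1$. The union $X$ of the $h$ pairs meets every member of $\mathcal E$. Since $X\subseteq Y'$, we have $E_1\cap X=Q_1$. For $i\ge2$, the equality $E_i\cap X=Q_i$ follows from the induction hypothesis and from $E_i\cap Q_1=\emptyset$. □

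### 3.2. The decomposition

Throughout this subsection, $k\ge2$ is an integer with $\nu_V(T)\le k$.

**Lemma 3.3.** *For every $S\subseteq T$ there are sets $X\subseteq Y\subseteq S$ such that $|X|\le2k$, $R(Y)=R(S)$, and the sets $R_X(\beta)$, $\beta\in Y$, are pairwise disjoint.*

**Proof.** Let $Y$ be a minimal subset of $S$ with $R(Y)=R(S)$. Each $\beta\in Y$ has a *private* literal, which belongs to $R(\beta)$ but not to $R(Y\setminus\{\beta\})$.

For a literal $u$, put $E_u=\{\beta\in Y:u\in R(\beta)\}$. Apply Lemma 3.2 to those sets $E_u$ which have at least two elements. We obtain a union $X$ of disjoint pairs $\{\alpha_i,\alpha_i'\}$, $i=1,\dots,h$, and literals $u_i$ with $E_{u_i}\cap X=\{\alpha_i,\alpha_i'\}$.

For each $i$ take, in this order, a private literal of $\alpha_i$, the literal $u_i$, and a private literal of $\alpha'_i$. The incidence matrix of the points of $X$ and these literals is $hV$. By Lemma 2.1, $|X|=2h\le2k$.

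If a literal $u$ is false at two points of $Y$, then $X$ meets $E_u$, and so $u\in R(X)$. This proves the disjointness. □

For $X\subseteq T$, call a pair of points $\alpha,\alpha'\in T$ *$X$-crossing* if $R_X(\alpha)$ and $R_X(\alpha')$ cross. The *support* of the pair is $R_X(\alpha)\cup R_X(\alpha')$. A point $\beta\in T$ is *$X$-simple* if $R_X(\beta)$ contains the support of no $X$-crossing pair. Let $\Gamma_X$ be the graph whose vertices are the $X$-simple points, two of them being adjacent if they form an $X$-crossing pair.

**Lemma 3.4.** *For every $X\subseteq T$:*

(a) *any collection of $X$-crossing pairs with pairwise disjoint supports has at most $k$ members;*

(b) *$\Gamma_X$ has no induced matching of $k+1$ edges.*

**Proof.** (a) Suppose that there are $h$ such pairs. For each pair $\alpha,\alpha'$ choose one literal from each of the sets

$$R_X(\alpha)\setminus R_X(\alpha'),\qquad R_X(\alpha)\cap R_X(\alpha'),\qquad R_X(\alpha')\setminus R_X(\alpha).$$

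These literals lie outside $R(X)$, so each of them belongs to a set $R(\beta)$ exactly when it belongs to $R_X(\beta)$. As the supports are disjoint, the incidence matrix is $hV$, and Lemma 2.1 applies.

(b) By (a), it suffices to show that two edges of an induced matching have disjoint supports. Let $A,A'$ be the sets $R_X(\cdot)$ of the ends of the first edge, and let $C,C'$ be those of the second edge.

Suppose that the supports intersect, say $A\cap C\ne\emptyset$. Since the matching is induced, $A$ and $C$ do not cross. Interchanging the two edges if necessary, we may assume that $A\subseteq C$. The set $A'$ meets $A$, and hence meets $C$; but it does not cross $C$. The inclusion $C\subseteq A'$ would give $A\subseteq A'$, which is impossible. Therefore $A\cup A'\subseteq C$. This contradicts the fact that all vertices of $\Gamma_X$ are $X$-simple. □

**Theorem 3.5.** *Given $T$ and $k\ge2$ with $\nu_V(T)\le k$, one can construct in time $(m+1)^{5k}\mathrm{poly}(n,m)$ a list $\mathcal L$ of at most $(m+1)^{5k}$ pairs $(X,Z)$ of subsets of $T$ with the following properties.*

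(a) *For each $(X,Z)\in\mathcal L$, the family $\{R_X(\beta):\beta\in Z\}$ is laminar.*

(b) *For each $S\subseteq T$, there is a pair $(X,Z)\in\mathcal L$ such that*

$$X\subseteq S\qquad\text{and}\qquad R(S)=R\bigl(X\cup(S\cap Z)\bigr). \tag{2}$$

*If $\nu_L(T)\le k$, then $5k$ can be replaced by $4k$, and one can require in (a) that any two of the sets be equal or disjoint.*

**Proof.** List all pairs $(X_1\cup X_2,Z)$ such that $X_1,X_2\subseteq T$, $|X_1|\le2k$, $|X_2|\le k$, and $Z$ is a maximal independent set of $\Gamma_{X_1}$. Each graph $\Gamma_{X_1}$ can be constructed in polynomial time. By Lemmas 3.1 and 3.4(b), it has at most $m^{2k}$ maximal independent sets. The bounds on the length of the list and on the time follow.

The sets $R_{X_1}(\beta)$, $\beta\in Z$, form a laminar family. Removing $R(X_2)$ from each of them preserves inclusion and disjointness. This proves (a).

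To prove (b), apply Lemma 3.3 to $S$, and denote the resulting sets by $X_1\subseteq Y$. Let $X_2$ consist of those points of $Y$ which are not $X_1$-simple. The sets $R_{X_1}(\beta)$, $\beta\in X_2$, are pairwise disjoint, and each contains the support of an $X_1$-crossing pair. Hence $|X_2|\le k$ by Lemma 3.4(a).

The set $Y\setminus X_2$ is independent in $\Gamma_{X_1}$, since disjoint sets do not cross. Extend it to a maximal independent set $Z$, and put $X=X_1\cup X_2$. Then $(X,Z)$ is on the list, and

$$Y\subseteq X\cup(S\cap Z)\subseteq S.$$

Together with $R(Y)=R(S)$, this gives (2).

Suppose now that $\nu_L(T)\le k$. Let $\Gamma'_X$ be the graph on $T$ in which $\alpha$ and $\alpha'$ are adjacent if $R_X(\alpha)$ and $R_X(\alpha')$ are distinct and intersect. Consider two edges of an induced matching, with the corresponding sets $A,A'$ and $C,C'$. If $A$ met $C$, non-adjacency would give $A=C$. Then $A'$ and $C$ would be distinct and intersecting, a contradiction. By symmetry, $A\cup A'$ and $C\cup C'$ are disjoint.

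For each edge of the matching, choose one literal lying in both of its sets, and one lying in exactly one of them. If there are $h$ edges, the incidence matrix is $hL$ after a suitable ordering of the rows. Hence $h\le k$ by Lemma 2.1.

We now list the pairs $(X,Z)$ in which $|X|\le2k$ and $Z$ is a maximal independent set of $\Gamma'_X$. By Lemma 3.1 there are at most $(m+1)^{4k}$ of them, and they satisfy the stronger form of (a). The set $Y$ of Lemma 3.3 is independent in $\Gamma'_X$ for the corresponding $X$, so (b) follows as before. □

## 4. Generation of strong patterns

A decomposition is useful for generation only if its parts do not have many more solutions than the whole problem. We shall see that no part given by Theorem 3.5 has more solutions than there are strong spanned patterns.

### 4.1. Strong spanned patterns

Fix $(X,Z)\in\mathcal L$. For a literal $u\in R_X(Z)$, those sets $R_X(\beta)$, $\beta\in Z$, which contain $u$ form a chain. Let $A_u$ be the smallest of them. Let $\Pi$ be the set of the distinct sets $A_u$, ordered by inclusion. For an ideal $J$ of $\Pi$, let $U(J)$ be the union of its members, and put

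$$W_J=\{\beta\in Z:R_X(\beta)\subseteq U(J)\}.$$

For each $\gamma\in F$ with $R_X(\gamma)\subseteq R_X(Z)$, let $J_\gamma$ be the ideal generated by $\{A_u:u\in R_X(\gamma)\}$. An ideal is *admissible* if it contains none of the ideals $J_\gamma$.

**Lemma 4.1.** *The map $J\mapsto U(J)$ is an order isomorphism from the ideals of $\Pi$ onto $\{R_X(W):W\subseteq Z\}$, and $U(J)=R_X(W_J)$. If $W\subseteq Z$ and $R_X(W)=U(J)$, then $X\cup W$ is feasible if and only if $J$ is admissible.*

**Proof.** If $u\in A\in J$, then $A_u\subseteq A$, and hence $A_u\in J$. Consequently, for all $u\in R_X(Z)$,

$$u\in U(J)\iff A_u\in J. \tag{3}$$

It follows that $J\subseteq J'$ if and only if $U(J)\subseteq U(J')$. Every member of $J$ has the form $R_X(\beta)$ with $\beta\in W_J$, so $U(J)=R_X(W_J)$.

Given $W\subseteq Z$, let $J=\{A\in\Pi:A\subseteq R_X(W)\}$. This is an ideal. If $u\in R_X(\beta)$ with $\beta\in W$, then $A_u\subseteq R_X(\beta)$, so $A_u\in J$. Thus $U(J)=R_X(W)$, and the map is onto.

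Finally, if $R_X(W)=U(J)$, then $X\cup W$ is infeasible exactly when $R_X(\gamma)\subseteq U(J)$ for some $\gamma\in F$. By (3), this inclusion holds exactly when $J_\gamma$ is defined and contained in $J$. □

For each maximal admissible ideal $J$, let $S_J$ be a maximal feasible subset of $T$ containing $X\cup W_J$. It can be found in polynomial time by adding points one at a time, as in [10, Algorithm 3].

**Lemma 4.2.** *However the extensions $S_J$ are chosen, the following statements hold.*

(a) *For a fixed pair $(X,Z)$, distinct maximal admissible ideals give distinct sets $S_J$.*

(b) *If a maximal feasible set $S$ satisfies (2) for the pair $(X,Z)$, then $S=S_J$ for some maximal admissible ideal $J$ of this pair.*

**Proof.** (a) By Lemma 4.1, $R_X(S_J\cap Z)=U(J')$ for a unique ideal $J'$. This ideal is admissible, because $X\cup(S_J\cap Z)\subseteq S_J$. It contains $J$, because $W_J\subseteq S_J\cap Z$. Hence $J'=J$, and $S_J$ determines $J$.

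(b) By Lemma 4.1, $R_X(S\cap Z)=U(J_0)$ for an admissible ideal $J_0$. Let $J\supseteq J_0$ be a maximal admissible ideal. By (2),

$$R(S)=R(X)\cup U(J_0)\subseteq R(X)\cup U(J)\subseteq R(S_J).$$

Therefore $R(S\cup S_J)=R(S_J)$, so $S\cup S_J$ is feasible. Since both $S$ and $S_J$ are maximal, they coincide. □

This leads to the following procedure.

**Algorithm 1.** Generation of strong spanned patterns

*Step* 1: Compute $k:=\max\{2,\nu_V(T)\}$ and the list $\mathcal L$ of Theorem 3.5.

*Step* 2: If $\mathcal L$ is empty, stop. Otherwise remove a pair $(X,Z)$ from $\mathcal L$, construct $\Pi$ and the family $\mathcal A$ of the ideals $J_\gamma$, and let $\mathcal B:=\emptyset$.

*Step* 3: Using Theorem 2.2, find an admissible ideal contained in no member of $\mathcal B$. If there is none, go to Step 2.

*Step* 4: Extend this ideal, one element at a time, to a maximal admissible ideal $J$, and add $J$ to $\mathcal B$.

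*Step* 5: Output $[S_J]$ unless it has been output before. Go to Step 3.

**Theorem 4.3.** *For every pdBf $(T,F)$, Algorithm 1 generates all strong spanned patterns in incremental time*

$$(m+1)^{5k}\,N^{o(\log N)},\qquad k=\max\{2,\nu_V(T)\},$$

*where the second factor does not depend on $k$.*

**Proof.** To compute $k$, test for $h=3,4,\dots$ whether $T$ contains $hV$, stopping at the first failure. For each ordered choice of $2h$ rows, it suffices to check that every column of $hV$ occurs on these rows as a column of $T$ or as its complement. Indeed, distinct columns of $hV$ are neither equal nor complementary, so they must come from distinct attributes. These tests take time $(m+1)^{2k+2}\mathrm{poly}(n,m)$.

For each pair, Steps 3 and 4 generate every maximal admissible ideal exactly once. Every output is a strong spanned pattern. By Theorem 3.5(b) and Lemma 4.2(b), every strong spanned pattern is output.

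As long as at most $t$ patterns have been output, Lemma 4.2(a) shows that $|\mathcal B|\le t$ at each execution of Step 3. Up to that moment, each pair has therefore caused at most $t+1$ such executions, with $|\Pi|\le m$ and $|\mathcal A|\le|F|$. The remaining work for each pair is polynomial in $n+|T|+|F|+t$. The bound follows from Theorem 2.2 and from the length of $\mathcal L$. □

In particular, the total time is quasi-polynomial even if $\nu_V(T)$ grows polylogarithmically with the size of the data.

**Corollary 4.4.** *For every fixed $k\ge2$, the generation of strong spanned patterns of pdBfs with $\nu_L(T)\le k$ reduces to at most $(m+1)^{4k}$ instances of dualization.*

**Proof.** Use the last part of Theorem 3.5. The distinct sets $A_u$ are now pairwise disjoint, so $\Pi$ is an antichain. Generating its maximal admissible ideals is then an instance of dualization. By Lemma 4.2, no instance has more solutions than there are strong spanned patterns, and together the instances yield all these patterns. □

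**Example 4.5.** Let $n\ge3$, and let $T$ consist of the points $e_j$ and $e_j+e_n$ for $j<n$, where $e_j$ is the $j$th unit vector. It is shown in [10, Theorem 5.8] that with $F=\{(1,\dots,1)\}$ there are $2^{n-1}-1$ minimal infeasible sets. This is offered there as possible evidence against equivalence with dualization.

However, $\nu_L(T)\le2$. Indeed, each column of $3L$ has at least four zeros, so none of the first $n-1$ attributes could occur complemented in a copy of $3L$. A block avoiding the last attribute would then require a point with two ones among the first $n-1$ coordinates, and there is no such point. Hence, for these sets $T$ and arbitrary $F$, pattern generation does reduce to dualization. □

### 4.2. Strong prime patterns

**Corollary 4.6.** *The strong prime patterns of any pdBf can be generated in total time $(m+1)^{5k}N^{o(\log N)}$, where $k=\max\{2,\nu_V(T)\}$.*

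**Proof.** Let $S$ be a maximal feasible set. Every pattern with coverage $S$ uses only literals of $[S]$. Conversely, every pattern using only such literals has coverage $S$, by the maximality of $S$. Hence the prime patterns with coverage $S$ correspond to the minimal subsets of $\mathrm{Lit}([S])$ which meet every $R(\gamma)$, $\gamma\in F$.

There is at least one such subset, and all of them can be generated by one dualization [7]. Different sets $S$ give disjoint lists of patterns. It is therefore enough to run Algorithm 1 and to perform this dualization for each output. □

### 4.3. Restrictions on the negative observations

The lemmas of Section 3.1 also apply to $F$. The next theorem is related to Yolov's bound [15] on the number of minimal transversals of a clutter without a large matching minor. Our hypothesis excludes a submatrix rather than a minor, and the exponent does not depend on the sizes of the sets.

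**Theorem 4.7.** *If $k\ge2$ and $\nu_D(F)\le k$, then $(T,F)$ has at most $(2n+1)^{4k}$ prime patterns. Given $k$, its prime, strong prime, and strong spanned patterns can all be generated in time $(2n+1)^{4k}\mathrm{poly}(n,|T|,|F|)$.*

**Proof.** For a set $X$ of literals, put $F_X=\{\gamma\in F:R(\gamma)\cap X=\emptyset\}$. Let $H_X$ be the graph on $R(F_X)$ in which two literals are adjacent if they belong to a common set $R(\gamma)$ with $\gamma\in F_X$.

Consider an induced matching of $h$ edges in $H_X$, and choose for each edge a point $\gamma\in F_X$ such that $R(\gamma)$ contains it. As $R(\gamma)$ is a clique, it contains no end of another edge of the matching. We obtain the incidence matrix $hD$, so $h\le k$. By Lemma 3.1, $H_X$ has at most $(2n)^{2k}$ maximal independent sets.

Let $Y$ be the set of literals of a prime pattern. It is a minimal set meeting all the sets $R(\gamma)$, $\gamma\in F$. Apply Lemma 3.2 to those sets $R(\gamma)\cap Y$ which have at least two elements. The resulting set $X\subseteq Y$ of $2h$ literals gives the incidence matrix $hD$, so $|X|\le2k$. Moreover, $|R(\gamma)\cap Y|=1$ for all $\gamma\in F_X$.

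It follows that $Z=Y\cap R(F_X)$ is independent in $H_X$. It is maximal, since every vertex lies in a clique $R(\gamma)$ which meets $Z$. The subset $X\cup Z$ of $Y$ meets every $R(\gamma)$, $\gamma\in F$, and hence equals $Y$.

Thus every prime pattern is among the at most $(2n+1)^{4k}$ sets $X\cup Z$, where $|X|\le2k$ and $Z$ is a maximal independent set of $H_X$. These sets can be listed and tested within the stated time. A pattern is strong exactly when its coverage is a maximal feasible set, which can be checked in polynomial time. Finally, as in Corollary 4.6, the strong spanned patterns are the terms $[\mathrm{Cov}(P)]$ with $P$ strong and prime. □

## 5. Lower bounds

The reductions of this section follow the scheme of [9,2]: a short list of evident solutions is complete exactly when a given formula is unsatisfiable. What we need in addition is that one side of the data be exactly $hV$ or $hD$.

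Let $\Phi$ be a CNF with $s\ge4$ variables and $r\ge1$ distinct clauses $C_1,\dots,C_r$, each consisting of three literals of distinct variables. Every 3-CNF can be brought to this form, preserving satisfiability, with a linear increase in size.

### 5.1. Prescribed positive observations

Partition the variables of $\Phi$ into $k\ge3$ non-empty groups. For the $i$th group introduce an attribute $c_i$, and an attribute $p_{i,a}$ for each truth assignment $a$ of this group. Let $\beta_{i,a}$ be the point having ones exactly in $c_i$ and $p_{i,a}$. Let $G_i$ be the set of the points $\beta_{i,a}$, and put $T=G_1\cup\dots\cup G_k$.

Call $K\subseteq T$ a *conflict* in either of the following cases:

1. $K$ consists of two points of the same set $G_i$.
2. For some clause, $K$ consists of one point from each group involved in that clause, and the corresponding assignments together falsify the clause.

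For each conflict $K$, let $\gamma_K$ have ones exactly in $c_1,\dots,c_k$ and in the attributes $p_{i,a}$ with $\beta_{i,a}\in K$. Let $F$ consist of these points. It is disjoint from $T$, since $k\ge3$.

**Lemma 5.1.** *The maximal feasible sets of this pdBf are the $k$ sets $T\setminus G_i$ and the sets $\{\beta_{1,a_1},\dots,\beta_{k,a_k}\}$ for which $(a_1,\dots,a_k)$ satisfies $\Phi$. Each set $T\setminus G_i$ is the coverage of exactly one prime pattern. Moreover, $\nu_V(T)\le k$.*

**Proof.** If $[S]$ covers $\gamma_K$, then each 1 of $\gamma_K$ occurs in a point of $S$. Hence $S$ contains $K$ and meets every $G_i$. The converse also holds, since on a set meeting two of the $G_i$ every attribute takes the value 0 somewhere.

Thus $S$ is feasible exactly when it misses some $G_i$ or contains no conflict. A conflict-free set meeting every $G_i$ is precisely a satisfying assignment. So the listed sets are feasible, and every feasible set is contained in one of them. They are pairwise incomparable, because $T\setminus G_i$ contains two points of each other group, whereas an assignment contains exactly one point of every group.

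The term $[T\setminus G_i]$ consists of $\bar c_i$ and all the literals $\bar p_{i,a}$. The literal $\bar c_i$ is itself a pattern. Any subterm omitting it covers $\gamma_K$ whenever $K$ consists of two points of another group. Hence $\bar c_i$ is the only prime pattern with coverage $T\setminus G_i$.

For $h\ge3$, the middle column of a block of $hV$ has two ones and at least four zeros. It cannot come from an attribute $p_{i,a}$, which has a single 1 in $T$, or from the complement of such an attribute. The $h$ middle columns must therefore come from $c_1,\dots,c_k$, and so $h\le k$. □

### 5.2. Prescribed negative observations

The second construction is a modification of that in [2]. Introduce an attribute $p_\lambda$ for each of the $2s$ literals $\lambda$ of the variables of $\Phi$, and two attributes $c_j,d_j$ for each clause $C_j$.

For each variable $y$, let $\gamma_y$ have ones exactly in $p_y$ and $p_{\bar y}$. For each $j$, let $\gamma'_j$ have ones exactly in $c_j$ and $d_j$. These points form $F$, so that $F=(s+r)D$.

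For each $\lambda$, let $\beta_\lambda$ have ones exactly in $p_\lambda$ and in those $c_j$ for which $\lambda\notin C_j$. These points form $T$, which is disjoint from $F$. We identify each $\beta_\lambda$ with $\lambda$.

**Lemma 5.2.** *The maximal feasible sets of this pdBf are the $r$ sets $T\setminus C_j$ and the satisfying assignments of $\Phi$, viewed as sets of $s$ literals. Each set $T\setminus C_j$ is the coverage of exactly one prime pattern.*

**Proof.** No term $[S]$ with $S\subseteq T$ covers $\gamma'_j$, since $d_j$ vanishes on $T$. Such a term covers $\gamma_y$ exactly when $S$ contains both $y$ and $\bar y$ and meets every clause. Hence $S$ is feasible exactly when it misses a clause or contains no complementary pair.

A set without complementary pairs extends to a full assignment, which either satisfies $\Phi$ or misses a clause. Thus every feasible set is contained in a listed set. The listed sets are feasible. They are pairwise incomparable, since the sets $T\setminus C_j$ are distinct, have equal size, and contain complementary pairs, while satisfying assignments meet every clause.

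The clauses are distinct and $2s>6$, so each $c_l$ with $l\ne j$ takes both values on $T\setminus C_j$. Therefore

$$[T\setminus C_j]=c_j\prod_{\lambda\in C_j}\bar p_\lambda\prod_{l=1}^r\bar d_l .$$

A subterm omitting $c_j$ covers $\gamma_y$ for any variable $y$ not occurring in $C_j$. A subterm omitting $\bar d_j$ covers $\gamma'_j$. Since $c_j\bar d_j$ is a pattern, it is the only prime pattern with this coverage. □

### 5.3. Consequences

**Theorem 5.3.** *The generation of strong spanned patterns is NP-hard for pdBfs in which $T$ has the form $hV$, and also for pdBfs in which $F$ has the form $hD$. Under ETH, neither case can be solved in total time $2^{o(N)}$. The same statements hold for strong prime patterns.*

**Proof.** In Lemma 5.1 take groups of one variable, so that $T=sV$ and $|F|\le s+r$. For the second case use Lemma 5.2. In both cases we have an explicit list of at most $s+r$ patterns of the required type, which is incomplete exactly when $\Phi$ is satisfiable. This proves NP-hardness.

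If $\Phi$ is unsatisfiable, then $N$ has a known value $N_0=O(s+r)$. An algorithm of total time $2^{o(N)}$ takes, for each $\eta>0$, at most $C_\eta2^{\eta N}$ steps for some constant $C_\eta$. Run it for at most $C_\eta2^{\eta N_0}$ steps. It halts within this time, having produced just the explicit list, exactly when $\Phi$ is unsatisfiable. For small $\eta$ this contradicts ETH. □

The next theorem shows that the exponent in Theorem 4.3 has the right order, even if an arbitrary quasi-polynomial factor is allowed.

**Theorem 5.4.** *Under ETH, there is a $\delta>0$ such that, for every constant $c$, no algorithm generates the strong spanned patterns of all pdBfs in total time*

$$O\bigl((m+1)^{\delta\nu_V(T)}\,2^{(\log N)^c}\bigr).$$

**Proof.** Let $s$ be large, and put $\ell=\lceil\log_2s\rceil$. Apply Lemma 5.1 with $k=\lceil s/\ell\rceil$ groups of at most $\ell$ variables each. Every set $G_i$ has at most $2s$ points, so $m\le2s^2$. Since conflicts have at most three elements, the pdBf can be constructed in time polynomial in $s$.

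If $\Phi$ is unsatisfiable, there are exactly $k$ strong spanned patterns, and $N$ is polynomial in $s$. As $\nu_V(T)\le k$, the supposed algorithm then halts within time

$$O\bigl((2s^2+1)^{\delta k}\,2^{O((\log s)^c)}\bigr)=O(2^{3\delta s}).$$

Running it for this many steps decides the satisfiability of $\Phi$, as in the preceding proof. If $\delta$ is small enough, independently of $c$, this contradicts ETH. □

## 6. Complexity of generation in hereditary classes

We can now prove the classification announced in Table 1.

**Theorem 6.1.** *Let $\mathcal C$ be a hereditary class. Consider the generation of all strong spanned patterns of pdBfs $(T,F)$ with $T\in\mathcal C$ and $F$ arbitrary.*

(i) *If $\nu_I(\mathcal C)<\infty$, the problem can be solved in time polynomial in the size of the input.*

(ii) *If $\nu_I(\mathcal C)=\infty$ and $\nu_V(\mathcal C)<\infty$, the problem can be solved in incremental time $N^{o(\log N)}$, and dualization reduces to it. If in addition $\nu_L(\mathcal C)<\infty$, it is polynomially equivalent to dualization.*

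(iii) *If $\nu_V(\mathcal C)=\infty$, the problem is NP-hard.*

*Under ETH, there is no algorithm of polynomial total time in case (ii), and none of total time $2^{o(N)}$ in case (iii).*

**Proof.** (i) This is the usual argument on minimal generators (cf. [1]). Let $k=\max\{2,\nu_I(\mathcal C)\}$. For a non-empty $S\subseteq T$, take a minimal $Y\subseteq S$ with $R(Y)=R(S)$. The points of $Y$, with one private literal for each, have the incidence matrix $|Y|I$. Hence $|Y|\le k$ by Lemma 2.1. Since $[S]=[Y]$, it suffices to test the terms spanned by at most $k$ points of $T$.

(ii) The upper bound is Theorem 4.3 with $k$ bounded by a constant.

For the reduction from dualization, first delete each element forming a one-element member of the given family, together with all members containing it; such elements occur in no solution. Apart from trivial cases, there remains a non-empty family of subsets of an $n$-element set, each of size at least two. The construction of [10, Theorem 5.5] takes $T=nI$, and takes the characteristic vectors of these subsets as $F$. Its maximal feasible sets are exactly the solutions of the dualization instance. Since $\nu_I(\mathcal C)=\infty$, we have $nI\in\mathcal C$.

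The reverse reduction for $\nu_L(\mathcal C)<\infty$ is Corollary 4.4. Under ETH, dualization has no algorithm of polynomial total time [12], so neither has the generation problem.

(iii) The class contains every $hV$, so Theorem 5.3 applies. □

**Corollary 6.2.** *Let $T$ range over a hereditary class $\mathcal C$, and let $F$ be arbitrary. The strong prime patterns can be generated in total time $N^{o(\log N)}$ if $\nu_V(\mathcal C)<\infty$, and their generation is NP-hard otherwise.*

**Proof.** Apply Corollary 4.6 and Theorem 5.3. □

For restrictions on the negative observations there is no intermediate case.

**Theorem 6.3.** *Let $F$ range over a hereditary class $\mathcal C$, and let $T$ be arbitrary. If $\nu_D(\mathcal C)<\infty$, then the strong spanned and the strong prime patterns can be generated in time polynomial in the size of the input. Otherwise both generation problems are NP-hard and, under ETH, cannot be solved in total time $2^{o(N)}$.*

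**Proof.** The first statement follows from Theorem 4.7. In the second case the class contains every $hD$, and Theorem 5.3 applies. □

## 7. Conclusions

The reduction from dualization in [10] uses an identity matrix of positive observations. Theorem 6.1 shows that every hereditary class of positive data either contains all the identity matrices or admits polynomial generation. The next threshold is given by the matrices $hV$. If the class contains all of them, generation is NP-hard. If it omits even one, the problem splits into polynomially many dualization problems over laminar families and is solvable in incremental quasi-polynomial time. Under ETH the three levels are distinct, and the exponent $5k$ in Theorem 4.3 is optimal up to a constant factor. On the negative side, the matrices $hD$ separate the polynomial classes from the NP-hard ones.

One finer question remains open within the middle case. When $\nu_V$ is bounded but $\nu_L$ is not, we have reduced the problem to dualization over the ideals of a laminar family, and have not shown that it reduces to Boolean dualization. A reduction between these two dualization problems would extend the polynomial equivalence to the whole of Theorem 6.1(ii).
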